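# A short proof of Wijngaard's theorem on sensitive optimal strategies

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A strategy in an undiscounted Markovian decision problem is sensitive optimal if it has the least average costs and, subject to this, the least bias, from every initial state. Wijngaard [11, theorem 5] proved an existence theorem for such strategies in stationary problems on an arbitrary measurable state space. He assumes quasi-compact transition probabilities and bounded costs, both norm continuous on a compact metric space of strategies with the product property. The number of ergodic sets must be bounded, and the strategies with any given number of them must form a closed set.

The proof in [11] treats the two criteria one after the other. For each it combines two strategies into a better one and then applies a separability argument. For the average costs the combination is quoted from [10]. For the bias it requires embedded processes, an entry process, non-stationary strategies and a case analysis of invariant probabilities. The continuity of the average costs and the bias rests on spectral perturbation theory, again by reference to [10].

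This note proves the same theorem by a single passage to the limit in the discounted problem, which settles both criteria at once. Combining two strategies takes one inequality, and a dimension count replaces the spectral perturbation theory. The only result quoted about Markov processes is the classical ergodic theorem for one quasi-compact process, which is already needed to define the terms in the statement.

The ingredients have predecessors. The expansion of the discounted costs, and its use with a discount factor tending to 1, are due to Blackwell [1] for finite problems. For countable state spaces compare Cavazos-Cadena and Lasserre [3] and Dekker and Hordijk [4], and for Borel spaces, under other assumptions, Hordijk and Yushkevich [6]. Lemma 1 is the Eaton–Zadeh improvement (see Blackwell [2]). The statement of lemma 2 is also of a known kind: see Schweitzer [9] for finite chains, Wijngaard [10], [12] for quasi-compact processes and Rakočević [8] for Drazin inverses. Both lemmas are proved here. The contribution is the short and complete argument in the full generality of [11].

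## 1. Preliminaries

Let $B$ be the Banach space of bounded measurable functions on a measurable space $(V,\Sigma)$, with the supremum norm. Inequalities between real functions are pointwise. All limits of functions and of operators are in norm. We often use the elementary fact that if $S_k\to S$ and $S$ is invertible, then $S_k$ is invertible for large $k$ and $S_k^{-1}\to S^{-1}$.

A transition probability $P$ acts on $B$ by $(Pf)(u)=\int f(t)\,P(u,dt)$. It is *quasi-compact* (the Doeblin condition) if $\|P^m-K\|<1$ for some $m\ge1$ and some compact operator $K$. We quote the following from Yosida and Kakutani [13]; see also Doob [5, V.5] and Neveu [7, V.3].

**Ergodic theorem.** *If $P$ is quasi-compact, then $\frac1n\sum_{\ell=0}^{n-1}P^\ell$ converges to a projection $\Pi$ onto $N:=\{f\in B\mid Pf=f\}$, with $P\Pi=\Pi P=\Pi$ and $\|\Pi\|\le 1$. The dimension of $N$ is finite and equals the number of disjoint ergodic sets of $P$.*

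Let $P$ be quasi-compact and put $Q:=P-\Pi$. Since $Q^\ell=P^\ell-\Pi$ for $\ell\ge1$, the operator $\frac1n\sum_{\ell=1}^n(I-Q^\ell)$ tends to $I$, so it is invertible for large $n$. It is the product of $I-Q$ and a polynomial in $Q$, so $I-Q$ is invertible too. Write

$$Z:=(I-P+\Pi)^{-1}.$$

From $(I-P+\Pi)\Pi=\Pi(I-P+\Pi)=\Pi$ we get $Z\Pi=\Pi Z=\Pi$.

Let $c\in B$ be a real cost function. The *average costs* are $g:=\Pi c$. The *bias* $v$ is the Cesàro limit of $s_n:=\sum_{\ell=0}^{n}P^\ell(c-g)$. (In [11] it is written as the mean of the limits $\lim_k s_{kd+m}$, $0\le m<d$, where $d$ is the period of $P$. That mean equals the Cesàro limit.)

The function $h:=Z(c-g)$ satisfies $\Pi h=\Pi(c-g)=0$, and hence $(I-P)h=c-g$. So $s_n=h-P^{n+1}h$, which has Cesàro limit $h-\Pi h=h$. Thus

$$v=Z(c-g). \tag{1}$$

For $0<\beta<1$ the *discounted costs* are

$$x(\beta):=(I-\beta P)^{-1}c=\sum_{\ell=0}^\infty\beta^\ell P^\ell c .$$

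We have $\Pi x(\beta)=g/(1-\beta)$ and $Pg=\Pi g=g$. Therefore

$$(I-\beta P+\Pi)\Big(x(\beta)-\frac{g}{1-\beta}\Big)=c-g. \tag{2}$$

A *stationary Markovian decision problem* (SMD) is a nonempty family $\{(P_\alpha,c_\alpha)\}$, $\alpha\in A$, of transition probabilities and real cost functions in $B$. The indices $\alpha$ are the *strategies*, and the objects belonging to $(P_\alpha,c_\alpha)$ carry the subscript $\alpha$.

The SMD has the *product property* if, given $\alpha_1,\alpha_2\in A$ and $F\in\Sigma$, some $\gamma\in A$ agrees with $\alpha_1$ on $F$ and with $\alpha_2$ on $V\setminus F$. Here $\gamma$ agrees with $\alpha$ at $u$ if $P_\gamma(u,\cdot)=P_\alpha(u,\cdot)$ and $c_\gamma(u)=c_\alpha(u)$.

**Lemma 1.** *Let an SMD have the product property, and let $0<\beta<1$. For all $\alpha_1,\alpha_2\in A$ there is a $\gamma\in A$ with $x_\gamma(\beta)\le\min\{x_{\alpha_1}(\beta),x_{\alpha_2}(\beta)\}$.*

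**Proof.** Write $x_i:=x_{\alpha_i}(\beta)$ and $f:=\min\{x_1,x_2\}$. Let $\gamma$ agree with $\alpha_1$ on $F_1:=\{x_1\le x_2\}$ and with $\alpha_2$ on $F_2:=V\setminus F_1$. On $F_i$ we have

$$c_\gamma+\beta P_\gamma f\le c_{\alpha_i}+\beta P_{\alpha_i}x_i=x_i=f .$$

So $c_\gamma\le(I-\beta P_\gamma)f$ on $V$. Applying the positive operator $(I-\beta P_\gamma)^{-1}$ gives $x_\gamma(\beta)\le f$. □

## 2. Existence of sensitive optimal strategies

From now on the SMD satisfies the standing assumptions of [11]:

- **i** every $P_\alpha$ is quasi-compact;
- **ii** $\sup_\alpha\|c_\alpha\|<\infty$;
- **iii** $A$ is a metric space, and the maps $\alpha\mapsto P_\alpha$ and $\alpha\mapsto c_\alpha$ are norm continuous.

A strategy $\alpha_0$ is *average optimal* if $g_{\alpha_0}\le g_\alpha$ for all $\alpha\in A$. It is *sensitive optimal* if in addition $v_{\alpha_0}\le v_\alpha$ for all average optimal $\alpha$. Let $A_n$ be the set of strategies with exactly $n$ disjoint ergodic sets. The next lemma shows that $\Pi_\alpha$ is continuous on each $A_n$.

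**Lemma 2.** *Let $P,P_1,P_2,\dots$ be quasi-compact transition probabilities with the same number of ergodic sets, and let $\Pi,\Pi_1,\Pi_2,\dots$ be their projections. If $P_k\to P$, then $\Pi_k\to\Pi$.*

**Proof.** Let $N$ and $N_k$ be the ranges of $\Pi$ and $\Pi_k$. For large $k$ the operator $S_k:=I-P_k+\Pi$ is invertible, and $S_k^{-1}\to Z$. If $f\in N_k$, then $S_kf=\Pi f\in N$. So $S_k$ maps $N_k$ injectively into $N$. The two spaces have the same finite dimension, so it maps $N_k$ onto $N$.

Hence $T_k:=S_k^{-1}\Pi$ takes its values in $N_k$, that is, $\Pi_kT_k=T_k$. Also $T_k\to Z\Pi=\Pi$. Using $\Pi_k(I-P_k)=0$ and $\|\Pi_k\|\le1$ we find

$$\Pi_kS_k=\Pi_k\Pi=T_k+\Pi_k(\Pi-T_k)\to\Pi .$$

Multiplying on the right by $S_k^{-1}$ gives $\Pi_k\to\Pi Z=\Pi$. □

We can now prove theorem 5 of [11], and with it theorem 3 of that paper on average optimality.

**Theorem 3.** *Assume i–iii and the product property. Suppose that $A$ is compact, that every $A_n$ is closed in $A$, and that the number of ergodic sets is bounded on $A$. Then there is a sensitive optimal strategy.*

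**Proof.** First fix $0<\beta<1$. By iii, $x_\gamma(\beta)=(I-\beta P_\gamma)^{-1}c_\gamma$ is continuous in $\gamma$, so the sets

$$\{\gamma\in A\mid x_\gamma(\beta)\le x_\alpha(\beta)\},\qquad\alpha\in A,$$

are closed. By repeated use of lemma 1, any finitely many of them have a common point. By compactness they all have a common point. Call such a strategy *$\beta$-optimal*.

Now take any sequence $\beta_k\to1$ in $(0,1)$, and let $\alpha_k$ be $\beta_k$-optimal. The space $A$ is the union of finitely many of the compact sets $A_n$. Passing to a subsequence, we may assume that the $\alpha_k$ lie in one $A_n$ and converge to some $\alpha_0\in A_n$. We show that $\alpha_0$ is sensitive optimal.

By lemma 2, $\Pi_{\alpha_k}\to\Pi_{\alpha_0}$. Hence $g_{\alpha_k}\to g_{\alpha_0}$ and $(I-\beta_kP_{\alpha_k}+\Pi_{\alpha_k})^{-1}\to Z_{\alpha_0}$. Now (2) and (1) give

$$x_{\alpha_k}(\beta_k)-\frac{g_{\alpha_k}}{1-\beta_k}\;\to\; Z_{\alpha_0}(c_{\alpha_0}-g_{\alpha_0})=v_{\alpha_0}.$$

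For any fixed $\alpha\in A$ the same two formulas give $x_\alpha(\beta_k)-g_\alpha/(1-\beta_k)\to v_\alpha$. Subtracting, and using the $\beta_k$-optimality of $\alpha_k$, we obtain

$$0\le x_\alpha(\beta_k)-x_{\alpha_k}(\beta_k)=\frac{g_\alpha-g_{\alpha_k}}{1-\beta_k}+v_\alpha-v_{\alpha_0}+\varepsilon_k,\qquad\|\varepsilon_k\|\to0. \tag{3}$$

Multiply (3) by $1-\beta_k$ and let $k\to\infty$. This gives $g_{\alpha_0}\le g_\alpha$, so $\alpha_0$ is average optimal.

If $\alpha$ is average optimal too, then $g_\alpha-g_{\alpha_k}\le0$ for every $k$. So (3) gives $0\le v_\alpha-v_{\alpha_0}+\varepsilon_k$, and in the limit $v_{\alpha_0}\le v_\alpha$. □

**Remark.** The bound on the number of ergodic sets follows from the other hypotheses. The injectivity in the proof of lemma 2 does not use the equality of dimensions, so $P_k\to P$ always implies $\dim N_k\le\dim N$ for large $k$. A sequence of strategies whose numbers of ergodic sets tend to infinity would therefore have no convergent subsequence, which is impossible in a compact $A$.

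The closedness of the $A_n$ cannot be omitted, as the two-state example of [11] shows.

**Example.** For $0\le\alpha\le\frac12$ let

$$P_\alpha=\begin{pmatrix}1-\alpha&\alpha\\0&1\end{pmatrix},\qquad c_\alpha=\begin{pmatrix}-\sqrt\alpha\\0\end{pmatrix}.$$

Here $A_1=(0,\frac12]$ is not closed, while all other hypotheses hold. Every strategy has average costs $0$. For $\alpha>0$ the bias in the first state is $-1/\sqrt\alpha$, which is unbounded below, so no strategy is sensitive optimal.

Finally, under the hypotheses of theorem 3, every sensitive optimal strategy $\alpha$ is 1-optimal within $A$ (nearly optimal in the terminology of [1]), uniformly in the initial state:

$$\lim_{\beta\uparrow1}\Big\|x_\alpha(\beta)-\min_{\gamma\in A}x_\gamma(\beta)\Big\|=0 .$$

Indeed, for such an $\alpha$ we have $g_\alpha\le g_{\alpha_k}$ and $v_\alpha=v_{\alpha_0}$ in (3), so the norm at $\beta_k$ is at most $\|\varepsilon_k\|$. Every sequence of discount factors tending to 1 has a subsequence for which (3) holds, and the assertion follows.
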